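# A Sampling Control Framework with Weak Lyapunov Functions and Applications to Fully Sampled Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Chen showed that a static nonlinear feedback can be emulated globally, with a positive dwell time, if the loop has an input-to-state stability (ISS) Lyapunov function whose gains meet two local growth conditions. We extend their theorem to dynamic controllers that take one Euler step per event, and to loops that need not be asymptotically stable. ISS is replaced by a weak dissipation inequality and an auxiliary inequality of Matrosov type, while a local bound on the growth of the sampling error is retained. The event-triggered law monitors the output continuously and uses the gains only up to an unknown factor. It gives global boundedness, convergence of the dissipated quantities to zero, and a dwell time that is uniform on compact sets of initial states. Under the hypotheses of the earlier theorem, a sufficiently small initial interval recovers all of its conclusions. We then treat sampled adaptation, which Zhu and Chen left open. The results cover smooth parametric strict-feedback systems of any order, without a global Lipschitz condition or a known parameter bound, and a class of relative-degree-one systems with unknown control direction. Periodic event-triggered sampling achieves the same convergence semi-globally, but in general not globally.

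## I. Introduction

A controller running on a processor acts only at sampling instants, which are set by a clock or by an event-triggered law. In the emulation approach, one designs the controller in continuous time and then looks for sampling instants that preserve its properties. For nonlinear plants it is difficult to obtain a global result, exact convergence and a positive dwell time together.

Fast periodic sampling preserves asymptotic stability under suitable Lyapunov inequalities [2], and does so semi-globally for loops that are globally asymptotically and locally exponentially stable [3]. Global event-triggered designs usually rest on ISS or a related gain condition on the sampling error [4]–[7]. The closest work is that of Zhu and Chen [1]. Their Theorem 3.1 concerns static output feedback and assumes an ISS-Lyapunov function, a growth inequality for the sampling error, and two local conditions on the gains. It gives global asymptotic stability with a dwell time that depends on the initial state.

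Adaptive loops often have a continuum of equilibria, and then they are not ISS. The design in [8] reaches a neighborhood of the target, and [9] obtains convergence by compensating for the sampling error in the control law. In [10] the estimate is updated at events, but the feedback acts continuously. Both the input and the estimator are sampled in [11], under global Lipschitz conditions, and in [12], with a semi-global practical conclusion. Zhu and Chen remove the Lipschitz condition for two classes of plants of relative degree one, but integrate the adaptation law in continuous time. They leave sampled adaptation and periodic event-triggered control as open directions.

Sampling the adaptation law creates a specific obstacle. The derivative of the Lyapunov function acquires the product of the sampling error and the parameter error. This term is of first order in the sampling error, and the parameter error is not dissipated, so completing the square does not remove it.

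This paper makes three contributions. First, Theorem 3.1 extends [1, Theorem 3.1] to dynamic controllers executed by Euler steps. Its hypotheses, Assumptions 2.1 and 2.2, allow semidefinite dissipation, the first-order term just described, and unknown factors in the gains. Corollary 3.1 recovers the conclusions of the earlier theorem. Second, under the same hypotheses, periodic event-triggered sampling works semi-globally, and an example shows that it cannot work globally in general. Third, Theorem 4.1 reduces the hypotheses to properties of the continuous-time design, with a detectability condition when the state is not fully measured. This yields fully sampled global regulation of parametric strict-feedback systems of any order. Theorem 4.2 does the same for the dynamic gain problem of [1], without knowledge of the sign or size of the input coefficient.

Several ingredients come from earlier work. Triggering on the elapsed time multiplied by a supremum of the error is taken from [1], [7]. Ilchmann and Townley [13] shrink the sampling period adaptively for linear high-gain stabilizable plants, and Girard [14] records past sampling errors in an internal variable. The cross terms in Lemma A.1 follow known constructions of strict Lyapunov functions [15], [16].

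Section II states the problem and the assumptions, and Section III gives the general results. Section IV applies them to adaptive control. Section V contains two analytical examples, and Section VI concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\|x_{[a,b]}\|=\sup_{a\le t\le b}\|x(t)\|$. Smooth means $C^\infty$. We call a continuous function $V$ *confining* if, for every $a\in\mathbb R$, each connected component of $\{V<a\}$ is bounded. Radially unbounded functions are confining. For a compact set $\mathcal X$ and $a>\max_{\mathcal X}V$, let $\Omega(\mathcal X,a)$ be the closure of the union of the components that meet $\mathcal X$. These components are open, disjoint and cover $\mathcal X$, so there are finitely many of them. Hence $\Omega(\mathcal X,a)$ is compact when $V$ is confining. It contains every continuous path in $\{V<a\}$ that starts in $\mathcal X$.

## II. Problem Formulation of Sampling Control

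Consider the plant
$$\dot x=f(x,u,d),\qquad y=h(x),\tag{1}$$
where $d$ is a measurable signal with values in a compact set $\mathbb D$. Suppose a continuous-time controller
$$u=\kappa(v),\qquad \dot\eta=g(v),\qquad v=\operatorname{col}(y,\eta)\tag{2}$$
is given. The functions $f,h,\kappa,g$ are $C^1$, and $\eta$ is absent for static feedback. We implement (2) as
$$u(t)=\kappa(v(t_k)),\qquad \eta(t)=\eta(t_k)+(t-t_k)g(v(t_k)),\qquad t\in[t_k,t_{k+1}),\tag{3}$$
with $\eta$ continuous. Thus the controller takes one Euler step, of length $T_k=t_{k+1}-t_k$, per event.

Put $\xi=\operatorname{col}(x,\eta)$. On $[t_k,t_{k+1})$ let $\bar v=v(t_k)$, and define the sampling errors $e=\bar v-v$ and $\varpi=\kappa(\bar v)-\kappa(v)$. The closed loop is
$$\dot\xi=G(\xi,\bar v,d):=\operatorname{col}\big(f(x,\kappa(\bar v),d),\,g(\bar v)\big).\tag{4}$$
A dot over a function of $(\xi,\bar v)$ denotes its derivative along (4) with $\bar v$ fixed. The sampling law has two objectives:

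1. regulation: every solution is bounded and the regulated quantities tend to zero;
2. dwell time: the intervals $T_k$ have a positive lower bound, which excludes Zeno behavior.

Let $\mathcal R(\mathcal X,r)$ be the set of pairs $(\xi(t),\bar v(t))$ that can be reached from $\xi(t_0)\in\mathcal X$, for some $d$ and some finite sequence of sampling instants, with $\|v_{[t_0,t]}\|\le r$.

**Assumption 2.1.** There exist a $C^1$ confining function $V(\xi)$, continuous nonnegative functions $W(\xi)$, $Q(\xi)$, $\sigma(v,\bar v)$, and a continuous nondecreasing function $\rho\ge1$ with the following property. For each compact $\mathcal X$ there are a constant $c\ge1$ and $C^1$ functions $S_r(\xi)$, $r=1,2,\dots$, such that on $\mathcal R(\mathcal X,r)\times\mathbb D$,
$$\dot V\le -W+c\rho(r)\big(\sigma+\sqrt{\sigma Q}\big),\tag{5}$$
$$\dot S_r\le -Q+c\rho(r)(W+\sigma),\qquad |S_r|\le c\rho(r).\tag{6}$$

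**Assumption 2.2.** There exists a $C^1$ function $U(v,\bar v)\ge0$ with $U(v,v)=0$ such that, on each compact set of pairs $(\xi,\bar v)$, for some $L>0$ and all $d\in\mathbb D$,
$$\sigma\le LU,\qquad \dot U\le L(U+W+Q).\tag{7}$$

**Remark 2.1.** The function $\sigma$ measures the sampling error, and $\sigma=\|e\|^2$ in the adaptive applications. The function $Q$ measures quantities that $V$ does not dissipate, and $\sqrt{\sigma Q}$ is the first-order term. The setting of [1] has $Q=S_r=0$ and $W$ positive definite. The reachable sets need not be computed, since it suffices to check (5) and (6) wherever $\|v\|,\|\bar v\|\le r$.

## III. Sampling Control Design

### A. Event-triggered Control

Choose any $\lambda>0$ and any initial interval $T_{-1}>0$. With $M(t)=\|v_{[t_0,t]}\|$, define
$$w(t)=(1+M(t))^2\rho^3(1+M(t)),\qquad J_k(t)=w(t)\max_{\tau\in[t_k,t]}\sigma(v(\tau),v(t_k)).\tag{8}$$
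The event-triggered law is
$$t_{k+1}=\inf\Big\{t>t_k:\ \sqrt{t-t_k}+\lambda(t-t_k)J_k(t)\ge\sqrt{T_{k-1}}\Big\}.\tag{9}$$
Of the objects in the two assumptions, it uses only $\sigma$ and $\rho$. Sampling error in one interval shortens all later intervals. We show that this bounds the total weighted error by $B:=\sqrt{T_{-1}}/\lambda$, and that the intervals nevertheless stay away from zero.

**Theorem 3.1.** Consider (1), (3) and (9) under Assumptions 2.1 and 2.2, and let $\mathcal X$ be any compact set.

1. All solutions starting in $\mathcal X$ exist for all $t\ge t_0$ and remain in one compact set. Along each of them $W\to0$, $Q\to0$, and
$$V(\xi(t))+\frac12\int_{t_0}^tW\,d\tau\le V(\xi(t_0))+3c^3\big(B+\sqrt B\big).\tag{10}$$
2. There is $\tau_{\mathcal X}>0$ such that $T_k\ge\tau_{\mathcal X}$ for all $k$, all $\xi(t_0)\in\mathcal X$ and all $d$.
3. Suppose also that $V(\xi^*)=0$, that $V>0$ in a punctured neighborhood of $\xi^*$, and that every $S_r$ is $\mathcal O(V)$ as $\xi\to\xi^*$. Then $\xi^*$ is Lyapunov stable for all sufficiently small $T_{-1}$.

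**Proof:** We bound the sampling error, then the state, then the intervals, and finally prove stability.

First, the left side of the inequality in (9) is continuous and increasing in $t$, and vanishes at $t_k$. Unless the solution escapes beforehand, the next event therefore occurs with $0<T_k\le T_{k-1}$ and
$$\sqrt{T_{k-1}}-\sqrt{T_k}=\lambda T_kJ_k(t_{k+1}).\tag{11}$$
Let $[t_0,t^*)$ be the maximal interval on which this construction defines the solution. Thus $t^*$ is either an escape time or $\lim_k t_k$. Fix $t<t^*$, and let $t_k$ be the last sampling instant not exceeding $t$. Since $w$ is nondecreasing, (9) and (11) give
$$\int_{t_0}^t w\sigma\,d\tau\le\sum_{i=0}^{k-1}T_iJ_i(t_{i+1})+(t-t_k)J_k(t)\le\frac{\sqrt{T_{-1}}-\sqrt{T_{k-1}}}{\lambda}+\frac{\sqrt{T_{k-1}}}{\lambda}=B.\tag{12}$$

Second, partition $[t_0,t]$ into the sets $I_j=\{\tau: j-1\le M(\tau)<j\}$, $j\ge1$. They are intervals because $M$ is nondecreasing, and finitely many are nonempty. On $I_j$, (5) and (6) hold with $r=j$, and $w\ge j^2\rho^3(j)$. Integrating (6) gives
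$$\int_{I_j}Q\,d\tau\le2c\rho(j)+c\rho(j)\int_{I_j}(W+\sigma)\,d\tau.$$
Put $\tilde Q=Q/(j^2\rho(j))$ on $I_j$, and $E=\int_{t_0}^tW\,d\tau$. Using $\sum j^{-2}\le2$ and (12), we obtain
$$\int_{t_0}^t\tilde Q\,d\tau\le c(4+B+E).\tag{13}$$
On $I_j$ we also have $\rho(j)\sigma\le w\sigma$ and $\rho(j)\sqrt{\sigma Q}\le(w\sigma\tilde Q)^{1/2}$. Integrate (5) and apply the Cauchy–Schwarz inequality with (12) and (13):
$$\begin{aligned}V(\xi(t))-V(\xi(t_0))+E&\le cB+c^{3/2}\sqrt{B(4+B+E)}\\&\le cB+c^{3/2}\big(2\sqrt B+B\big)+\tfrac12c^3B+\tfrac12E.\end{aligned}$$
Since $c\ge1$, this proves (10) on $[t_0,t^*)$.

Let $a=\max_{\mathcal X}V+3c^3(B+\sqrt B)+1$. By (10), the solution stays in the compact set $K=\Omega(\mathcal X,a)$. It cannot escape, so every $t_k$ is defined. Moreover $E\le2(a-\min_KV)$, and $w\le w^*$ for a constant $w^*$ determined by $K$. Since $Q\le w\tilde Q$, (13) gives
$$\int_{t_0}^{t^*}(W+Q)\,d\tau\le E^*$$
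with $E^*<\infty$ independent of $\xi(t_0)\in\mathcal X$ and of $d$.

Third, take $L$ in (7) for the pairs with $\xi\in K$ and $\bar v\in v(K)$. If no update occurs between $s$ and $t\ge s$, Gronwall's inequality gives
$$\sigma(t)\le Le^{L(t-s)}\Big(U(s)+L\int_s^t(W+Q)\,d\tau\Big).\tag{14}$$
Since $U=0$ just after each update,
$$\sum_{k\ge0}J_k(t_{k+1})\le A:=w^*L^2e^{LT_{-1}}E^*.$$
Dividing (11) by $\sqrt{T_kT_{k-1}}\ge T_k$ gives $T_k^{-1/2}-T_{k-1}^{-1/2}\le\lambda J_k(t_{k+1})$. Summation yields
$$T_k\ge\tau_{\mathcal X}:=\big(T_{-1}^{-1/2}+\lambda A\big)^{-2}.$$
This proves part 2 and shows that $t^*=\infty$. Both $\xi$ and $\dot\xi$ are bounded, so $W+Q$ is uniformly continuous along the solution. It is also integrable, and Barbalat's lemma completes part 1.

Finally, for given $\mathcal X$ and $r$, put $\ell=c\rho(r)$ and let $0<\mu\le1/(2\ell)$. By (5), (6) and Young's inequality, $V_\mu=V+\mu S_r$ satisfies
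$$\dot V_\mu\le-\frac\mu2(W+Q)+C_\mu\sigma,\qquad C_\mu=\ell+\frac12+\frac{\ell^2}{2\mu},\tag{15}$$
on $\mathcal R(\mathcal X,r)$. For part 3, let $\mathcal X$ be the closed unit ball around $\xi^*$. Let $r$ bound $\|v\|$ on this ball, and take the corresponding $L$. Choose $\mu$ and a smaller ball $\mathcal N$ around $\xi^*$ on which $V$ is positive definite and $\mu|S_r|\le V/2$. As long as the solution has stayed in $\mathcal N$, (14) gives
$$\int_{t_0}^t\sigma\,d\tau\le T_{-1}L^2e^{LT_{-1}}\int_{t_0}^t(W+Q)\,d\tau.$$
If $C_\mu T_{-1}L^2e^{LT_{-1}}\le\mu/2$, then (15) gives $V_\mu(\xi(t))\le V_\mu(\xi(t_0))$. Hence $V(\xi(t))\le3V(\xi(t_0))$ as long as the solution has stayed in $\mathcal N$, which proves stability. ∎

We next recover the conclusions of [1, Theorem 3.1]. There the feedback is static. After the change of supply function made in [1], the hypotheses of that theorem provide a positive definite, radially unbounded $C^1$ function $V_q(x)$, a $C^1$ function $U(\varpi)$ with $U(0)=0$, and $\mathcal K_\infty$ functions such that
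$$\begin{gathered}\dot V_q\le-\alpha_q(\|x\|)+\sigma_q(\|\varpi\|),\qquad \dot U\le\alpha_\varpi(\|\varpi\|)+\sigma_\varpi(\|x\|),\qquad U\ge\underline\alpha_\varpi(\|\varpi\|),\\ \alpha_q\ge2\sigma_\varpi,\qquad\gamma\ge\tfrac12\sigma_q+\alpha_\varpi,\qquad\gamma(s)=\mathcal O(\underline\alpha_\varpi(s))\ \text{ as }s\to0^+.\end{gathered}\tag{16}$$

**Corollary 3.1.** Under (16), Assumptions 2.1 and 2.2 hold with $\rho=1$ and $\sigma=2\gamma(\|\varpi\|)$. Hence, for all $\lambda$ and $T_{-1}$, the law (9) gives $x\to0$ from every initial state, with a dwell time. If in addition
$$T_{-1}\le\inf_{0<s\le1}\frac{\underline\alpha_\varpi(s)}{2\gamma(s)},\qquad B\le\underline\alpha_\varpi(1),\tag{17}$$
which holds for all small $T_{-1}$, then $V_q(x(t))\le V_q(x(t_k))$ on $[t_k,t_{k+1}]$ and the origin is globally asymptotically stable.

The proof is in the Appendix.

**Remark 3.1.** The improvement over [1] lies in the class of loops covered, and we do not claim that (9) samples less often. Its intervals never increase, whereas those in [1, Proposition 3.1] have an asymptotic lower bound independent of the initial state.

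Events can, however, be postponed by time regularization as in [6]. Let the right side of (9) define a waiting instant $t_k+T_k$. Update at the first $t\ge t_k+T_k$ at which $w\sigma\ge\varepsilon(t)$, where $\varepsilon\ge0$ is continuous and integrable. Then (12) holds with $B+\int_{t_0}^\infty\varepsilon$ in place of $B$. Parts 1 and 2 follow with this constant, by applying (14) on $[t_k,t_k+T_k]$.

### B. Periodic Sampling Control

Now let the output be examined only at the times $s_j=t_0+jT$. Fix a summable sequence $\varepsilon_j\ge0$. The controller is updated at $t_0$, and at least at those $s_j$ for which
$$U(v(s_j),\bar v)>\varepsilon_j.\tag{18}$$
Updating at every $s_j$ is periodic sampling. Updating only when (18) holds is periodic event-triggered sampling.

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for each compact $\mathcal X$ there is $T^*>0$ with the following property. If $T\le T^*$, every solution of (1) and (3) that starts in $\mathcal X$ and is sampled in this way is bounded and satisfies $W\to0$ and $Q\to0$.

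The proof is in the Appendix. The next proposition shows that the dependence on $\mathcal X$ cannot be removed from either theorem.

**Proposition 3.1.** The loop
$$\dot z=-z,\qquad\dot x=z+x^3+u,\qquad y=x,\qquad\kappa(y)=-y-y^3$$
satisfies Assumptions 2.1 and 2.2. Suppose a sampling scheme holds its first input for at least a time $\tau>0$, where this input and $\tau$ depend only on $y(t_0)$. Then some solution escapes in finite time. This applies to periodic, periodic event-triggered and self-triggered schemes, and to every law whose dwell time is independent of the initial state.

**Proof:** We have $\dot x=z-x+\varpi$, so $V=z^2+x^2$ satisfies $\dot V\le-V/2+2\varpi^2$. The assumptions hold with $W=V/2$, $\sigma=U=\varpi^2$ and $Q=S_r=0$.

Let $x(t_0)=0$, which fixes $\tau$ and the first input $u_0$. Given $A>0$, choose $z(t_0)>0$ with $z(t_0)e^{-\tau}+u_0\ge A$. Then $\dot x\ge A+x^3$ until time $t_0+\tau$, as long as the solution exists. For large $A$ we have $\int_0^\infty(A+x^3)^{-1}dx<\tau$, so the solution escapes before that time. ∎

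## IV. Event-triggered Adaptive Control

Throughout this section $\sigma=U=\|e\|^2$. Hence neither the controller nor the law (9) evaluates $\kappa$ or $g$ between events.

### A. Adaptive Control with Uncertain Parameters

Let the plant be $\dot x=f(x,u,\theta)$, where the unknown constant $\theta$ lies in an open, possibly unbounded set $\Theta\subseteq\mathbb R^l$. The output consists of some or all of the coordinates of $x$, and $f,\kappa,g$ are smooth. Write $F(\xi,\theta)=G(\xi,v,\theta)$ for the vector field of the continuous-time loop. For a smooth vector function $\zeta(\xi,\theta)$, define
$$\zeta_0=\zeta,\qquad\zeta_{i+1}=\frac{\partial\zeta_i}{\partial\xi}F,\qquad Z=\operatorname{col}(\zeta_0,\dots,\zeta_\nu).$$

**Assumption 4.1.** There exist smooth functions $V(\xi,\theta)$ and $\zeta(\xi,\theta)$, an integer $\nu\ge1$ and a continuous function $m(\xi,\theta)$ such that each $V(\cdot,\theta)$ is confining and
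$$\frac{\partial V}{\partial\xi}F\le-\|\zeta\|^2,\tag{19}$$
$$\|F\|+\Big\|\frac{\partial V}{\partial x}\Big\|\le m\|Z\|.\tag{20}$$

**Assumption 4.2.** For each $r>0$ and each compact $\Theta'\subset\Theta$, there is $R$ such that the plant satisfies $\|x(t)\|\le R$ whenever $\theta\in\Theta'$ and $\|x(t_0)\|,\|u_{[t_0,t]}\|,\|y_{[t_0,t]}\|\le r$.

Neither assumption refers to sampling. Inequality (20) is a quantitative form of LaSalle's condition. It places no restriction on $\partial V/\partial\eta$, which contains the parameter error. Assumption 4.2 is automatic when $y=x$.

**Theorem 4.1.** Under Assumptions 4.1 and 4.2 there is a function $\rho$, independent of $\theta$, such that the following holds for (3) and (9) and every $\theta\in\Theta$. All solutions are bounded and satisfy $\zeta\to0$ and $F\to0$. There is a dwell time, depending on $\theta$, that is uniform on compact sets of initial states. A local minimum of $V(\cdot,\theta)$ with positive definite Hessian is Lyapunov stable if $T_{-1}$ is below a threshold that may depend on $\theta$.

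**Proof:** We verify Assumptions 2.1 and 2.2 with $\mathbb D=\{\theta\}$, $W=\frac12\|\zeta\|^2$ and $Q=\|Z\|^2$. Let $\bar\xi=\operatorname{col}(\bar x,\bar\eta)$ be obtained from $\xi$ by replacing its coordinates $v$ with $\bar v$, so that $\|\bar\xi-\xi\|=\|e\|$.

Exhaust $\Theta$ by increasing compact sets $\Theta_j$, and let $\mathcal X_j=\{\|\xi\|\le j\}$. Fix $j$. The bound $\|v\|\le j$ also bounds $u$. By Assumption 4.2, one closed ball therefore contains $\xi$ and $\bar\xi$ for all $\theta\in\Theta_j$ and all $(\xi,\bar v)\in\mathcal R(\mathcal X_j,j)$. Below, $C$ denotes constants that depend only on $j$.

The $\eta$-components of $G(\xi,\bar v,\theta)$ and $F(\bar\xi,\theta)$ coincide. Suppressing $\theta$, we thus have the identity
$$\begin{aligned}\dot V={}&\frac{\partial V}{\partial\xi}(\bar\xi)F(\bar\xi)+\Big[\frac{\partial V}{\partial\xi}(\xi)-\frac{\partial V}{\partial\xi}(\bar\xi)\Big]F(\bar\xi)\\&+\frac{\partial V}{\partial x}(\xi)\big[f(x,\kappa(\bar v))-f(\bar x,\kappa(\bar v))\big].\end{aligned}$$
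By (19), the first term is at most $-\|\zeta(\bar\xi)\|^2\le-\frac12\|\zeta(\xi)\|^2+C\|e\|^2$. By (20), $\|F(\bar\xi)\|\le C(\|Z(\xi)\|+\|e\|)$, so the second term is at most $C\|e\|(\|Z\|+\|e\|)$. Again by (20), the third is at most $C\|Z\|\|e\|$. Hence
$$\dot V\le-W+C\big(\sigma+\sqrt{\sigma Q}\big).\tag{21}$$

Next, $\|G-F(\xi)\|\le C\|e\|$ gives $\|\dot\zeta_i-\zeta_{i+1}\|\le C\|e\|$ for $0\le i\le\nu$. Also $\|\zeta_{\nu+1}\|\le C\|F\|\le C\|Z\|$. Lemma A.1 provides a smooth function $S^{(j)}$ with
$$\dot S^{(j)}\le-Q+C(W+\sigma),\qquad|S^{(j)}|\le C.\tag{22}$$

Let $C_j$ be a constant for which (21) and (22) hold. Choose a continuous nondecreasing $\rho\ge1$ with $\rho(j)\ge C_j$ for all $j$. This choice does not involve the true parameter. Given $\theta$ and $\mathcal X$, take $j_0$ with $\theta\in\Theta_{j_0}$ and $\mathcal X\subseteq\mathcal X_{j_0}$, and put $c=\rho(j_0)$. For $j=\max\{r,j_0\}$ we have $\mathcal R(\mathcal X,r)\subseteq\mathcal R(\mathcal X_j,j)$ and $C_j\le c\rho(r)$. Thus Assumption 2.1 holds with $S_r=S^{(j)}$.

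On any compact set of pairs, (20) bounds $\|G\|$ by a multiple of $\|Z\|+\|e\|$. Since $\dot U\le2\|e\|\|G\|$, Assumption 2.2 holds. Theorem 3.1 now gives boundedness, the dwell time and $Z\to0$. Then (20) gives $F\to0$.

Let $\xi^*$ be a local minimum with positive definite Hessian, and subtract a constant so that $V(\xi^*)=0$. By (19), $\zeta(\xi^*)=0$. Also $F(\xi^*)=0$, because $V$ cannot increase along $F$. So every $\zeta_i$ vanishes at $\xi^*$. The functions of Lemma A.1 are quadratic in $Z$, hence $S_r=\mathcal O(\|\xi-\xi^*\|^2)=\mathcal O(V)$. Part 3 of Theorem 3.1 applies. ∎

Consider now the parametric strict-feedback system
$$\dot x_i=x_{i+1}+\varphi_i^{\mathsf T}(x_1,\dots,x_i)\theta,\quad i=1,\dots,n,\qquad x_{n+1}=u,\tag{23}$$
with $y=x$, arbitrary smooth $\varphi_i$, and a constant set point $y_s$ for $x_1$. We use the following facts about the tuning function design [17, Ch. 4]. It produces a smooth error vector $\zeta(x,\hat\theta)$ whose $i$th entry is $x_i-\alpha_{i-1}(x_1,\dots,x_{i-1},\hat\theta)$, with $\alpha_0=y_s$. It also produces a controller
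$$u=\kappa(x,\hat\theta),\qquad\dot{\hat\theta}=g(x,\hat\theta)=\Gamma\Phi(x,\hat\theta)\zeta,\tag{24}$$
with $\kappa,\Phi$ smooth and $\Gamma>0$. With $\tilde\theta=\hat\theta-\theta$, the function $V_0=\frac12\|\zeta\|^2+\frac12\tilde\theta^{\mathsf T}\Gamma^{-1}\tilde\theta$ satisfies $\dot V_0\le-c_0\|\zeta\|^2$ in continuous time, for a design constant $c_0>0$.

**Corollary 4.1.** There is a function $\rho$ such that the implementation (3), (9) of (24) has the following properties for every $\theta\in\mathbb R^l$ and every initial state: $x$ and $\hat\theta$ are bounded, $x_1\to y_s$, and $\inf_kT_k>0$.

**Proof:** Take $\eta=\hat\theta$ and $V=V_0/c_0$, so that (19) holds. The map $(x,\hat\theta)\mapsto(\zeta,\hat\theta)$ is a triangular global diffeomorphism, so $V$ is radially unbounded. Both $\partial V/\partial x$ and $g$ are linear in $\zeta$ with smooth coefficients. The $x$-component of $F$ equals
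$$\Big(\frac{\partial\zeta}{\partial x}\Big)^{-1}\Big(\frac{\partial\zeta}{\partial\xi}F-\frac{\partial\zeta}{\partial\hat\theta}\,g\Big).$$
Hence (20) holds with $\nu=1$, and Theorem 4.1 applies. ∎

**Remark 4.1.** Theorem 5.1 of [1] treats $n=1$. It uses a known bound on $\theta$ and a modified adaptation law integrated in continuous time. Corollary 4.1 samples the standard adaptation law without modifying it, and it does not require persistent excitation.

### B. Event-triggered Regulation with Dynamic Gain

Consider
$$\dot z=q(z,x,d),\qquad\dot x=f(z,x,d)+bu,\qquad y=x\in\mathbb R,\tag{25}$$
where $q$ and $f$ are smooth and vanish at $(z,x)=0$. The compact set $\mathbb D$ and the constant $b\ne0$ are unknown.

**Assumption 4.3.** There exist a positive definite, radially unbounded $C^1$ function $V_z(z)$, a known smooth function $\chi\ge1$ and an unknown constant $p\ge0$ such that, for all $z$, $x$ and $d\in\mathbb D$,
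$$\dot V_z\le-\|z\|^2-f^2(z,x,d)+p\chi(x)x^2.$$

This holds in the setting of [1, Section V-B]. There $|f|\le c'(m_1(z)\|z\|+m_2(x)|x|)$, and a parameterized change of supply function [18, Ch. 6] gives a function of $z$ with derivative at most $-(m_1^2(z)+1)\|z\|^2+p'\varkappa(x)x^2$. The functions $m_1,m_2,\varkappa$ are known, and the constants $c',p'$ are not. Multiplying that function by $1+2c'^2$ gives Assumption 4.3 with $\chi=1+\varkappa+m_2^2$.

We use the continuous-time controller
$$\kappa(x,\eta)=N(\eta)\chi(x)x,\qquad g(x)=\chi(x)x^2,\tag{26}$$
where $N(\eta)=\eta^2\cos\eta$ is a gain of Nussbaum type [19]. If $b$ is known to be positive, one may instead take $N(\eta)=-\eta$, as in [1]. Let $\Lambda(r)\ge1$ be a continuous nondecreasing bound on $\|\partial\kappa/\partial v\|$ and $|g''|$ over $\|v\|\le r$.

**Theorem 4.2.** Under Assumption 4.3, implement (26) by (3) and (9) with $\rho(r)=(1+r)^4\Lambda^2(r)$. Then all solutions are bounded, $\operatorname{col}(z,x)\to0$, and there is a dwell time that is uniform on compact sets of initial states.

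**Proof:** Let
$$V=V_z(z)+\tfrac12x^2+P(\eta),\qquad P(\eta)=-\int_0^\eta\big(p+2+bN(s)\big)\,ds.$$
For the first choice of $N$, $P=-b\eta^2\sin\eta+\mathcal O(|\eta|)$ as $|\eta|\to\infty$. For the second, $P=b\eta^2/2-(p+2)\eta$. In both cases $P$ is unbounded above on each half-line. A component of $\{V<a\}$ cannot meet a hyperplane $\{\eta=\eta'\}$ with $P(\eta')\ge a$. Hence $\eta$ is bounded on that component, and then so are $z$ and $x$. Thus $V$ is confining.

Using $xf\le f^2+x^2/4$, $x\kappa(v)=N(\eta)g(x)$ and $g(x)\ge x^2$, we obtain
$$\dot V\le-\|z\|^2-\tfrac74x^2+bx\varpi+P'(\eta)\big(g(\bar x)-g(x)\big),$$
where $\bar x=x(t_k)$. Let $\|v\|,\|\bar v\|\le r$ with $r\ge1$. Then $|\varpi|\le\Lambda(r)\|e\|$ and $|P'(\eta)|\le(p+2+|b|)r^2$. Since $g'(0)=0$, we also have $|g(\bar x)-g(x)|\le\Lambda(r)(|x|+\|e\|)\|e\|$. Young's inequality gives
$$\dot V\le-\|z\|^2-x^2+c\rho(r)\|e\|^2,$$
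with $c$ depending only on $p$ and $b$. This is Assumption 2.1 with $W=\|z\|^2+x^2$ and $Q=S_r=0$.

The function $f$ vanishes at $(z,x)=0$, and $\kappa,g$ vanish at $x=0$. On compact sets, $\|\dot v\|$ is therefore bounded by a multiple of $\|z\|+|x|+\|e\|$. This gives Assumption 2.2, and Theorem 3.1 completes the proof. ∎

In comparison, [1, Theorem 5.2] assumes $0<b\le\bar b$ with $\bar b$ known, and updates the gain in continuous time.

## V. Examples

**Example 5.1** (An explicit law). Consider the scalar plant $\dot x=\varphi^{\mathsf T}(x)\theta+u$ of [1, Section V-A], with $\varphi\in C^1$ and no known bound on $\theta$. Use
$$u=-x-\varphi^{\mathsf T}(x)\hat\theta,\qquad\dot{\hat\theta}=x\varphi(x).$$
Let $\Lambda=\Lambda(r)\ge1$ be a continuous nondecreasing bound on $\|\varphi\|$ and $\|\varphi'\|$ over $|x|\le r$. Put
$$\psi=\varphi^{\mathsf T}(x)\tilde\theta,\qquad V=\tfrac12\big(x^2+\|\tilde\theta\|^2\big),\qquad S=2x\psi.$$
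Let $\|v\|,\|\bar v\|\le r$ with $r\ge1$, and let $C$ depend only on $\theta$. Under sampling, $\dot x=-x-\psi+\varpi$ and $\dot{\hat\theta}=\bar x\varphi(\bar x)$. Hence
$$|\varpi|\le Cr\Lambda\|e\|,\qquad|\dot\psi|\le Cr\Lambda|\psi|+Cr^2\Lambda^2(|x|+\|e\|),\qquad|S|\le Cr^2\Lambda.$$
It follows that
$$\begin{aligned}\dot V&=-x^2+x\varpi+\psi(\bar x-x)+\bar x\,\tilde\theta^{\mathsf T}\big(\varphi(\bar x)-\varphi(x)\big)\le-\tfrac12x^2+|\psi|\|e\|+Cr^2\Lambda^2\|e\|^2,\\ \dot S&=2\psi(-x-\psi+\varpi)+2x\dot\psi\le-\psi^2+Cr^2\Lambda^2\big(x^2+\|e\|^2\big).\end{aligned}$$
Assumption 2.1 holds with $W=x^2/2$, $Q=\psi^2$, $\sigma=\|e\|^2$ and $\rho(r)=\max\{1,r^2\Lambda^2(r)\}$. Assumption 2.2 holds with $U=\|e\|^2$, because $\|G\|$ is locally bounded by a multiple of $|x|+|\psi|+\|e\|$. Therefore $x\to0$ and $\varphi^{\mathsf T}(0)\tilde\theta\to0$, with a dwell time.

For $\varphi(x)=\cos x$, the law (9) becomes
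$$t_{k+1}=\inf\Big\{t>t_k:\sqrt{t-t_k}+\lambda(t-t_k)(1+M(t))^8\|e_{[t_k,t]}\|^2\ge\sqrt{T_{k-1}}\Big\},$$
and $\hat\theta\to\theta$ for every $\theta\in\mathbb R$. If $\theta$ has more than one entry, the points with $x=0$ and $\varphi^{\mathsf T}(0)\tilde\theta=0$ form a continuum of equilibria. The loop is then not ISS, and full parameter convergence cannot hold in general.

**Example 5.2** (The role of (20)). Let $\dot x=u$ in $\mathbb R^2$, with $\kappa(x)=\operatorname{col}(-x_2,x_1)-\|x\|^2x$. Then (19) holds with $V=\frac12\|x\|^2$ and $\zeta=\|x\|^2$, and (20) holds with $\|Z\|^{1/2}$ in place of $\|Z\|$. Under sampling,
$$\|x(t_{k+1})\|^2=\big[(1-T_k\|x(t_k)\|^2)^2+T_k^2\big]\|x(t_k)\|^2.$$
The bracket is positive, and it exceeds one when $\|x(t_k)\|^2<T_k/2$. If $\inf_kT_k>0$, no nonzero solution converges to the origin. If sampling stops, a nonzero solution diverges along a line. Thus (20) can be neither omitted from Theorem 4.1 nor replaced by this Hölder estimate.

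## VI. Conclusion

We have extended the event-triggered theorem of [1] from static feedback with an ISS-Lyapunov function to Euler-sampled dynamic controllers satisfying Assumptions 2.1 and 2.2. This solves the problem of sampled adaptation for both classes of plants in [1], and for parametric strict-feedback systems of any order. Under the same assumptions, periodic event-triggered sampling works semi-globally, and Proposition 3.1 rules out a general global version. The weights in (8) are conservative, and persistent non-vanishing disturbances are not covered.

## Appendix

**Lemma A.1.** Let $C_0\ge1$. Suppose that $\|\zeta_{\nu+1}\|\le C_0\|Z\|$ and that $\|\dot\zeta_i-\zeta_{i+1}\|\le C_0\|e\|$ for $0\le i\le\nu$. Then there are positive constants $\beta_1,\dots,\beta_\nu$ and $C_1$, depending only on $C_0$ and $\nu$, such that $S=-\sum_{i=1}^\nu\beta_i\zeta_{i-1}^{\mathsf T}\zeta_i$ satisfies
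$$\dot S\le-\|Z\|^2+C_1\big(\|\zeta_0\|^2+\|e\|^2\big).$$

**Proof:** Set $\beta_{\nu+1}=C_0^{-2}$, $\beta_\nu=2$, and $\beta_{i-1}=16\beta_i^2/\beta_{i+1}$ for $i=\nu,\dots,1$. By induction $\beta_{i-1}\ge\beta_i$, so $\beta_i\ge2$ for $i\le\nu$. Differentiation gives
$$\dot S\le-\sum_{i=1}^\nu\beta_i\|\zeta_i\|^2+\sum_{i=1}^\nu\beta_i\|\zeta_{i-1}\|\|\zeta_{i+1}\|+C'\|e\|\|Z\|,\qquad C'=2C_0\sum_{i=1}^\nu\beta_i.$$
Since $\beta_i=\frac14\sqrt{\beta_{i-1}\beta_{i+1}}$, the $i$th term of the second sum is at most $\frac18(\beta_{i-1}\|\zeta_{i-1}\|^2+\beta_{i+1}\|\zeta_{i+1}\|^2)$. That sum is therefore at most
$$\frac{\beta_0}8\|\zeta_0\|^2+\frac14\sum_{i=1}^\nu\beta_i\|\zeta_i\|^2+\frac18\|Z\|^2.$$
Using $\beta_i\ge2$, we get
$$\dot S\le-\frac{11}8\|Z\|^2+\Big(\frac32+\frac{\beta_0}8\Big)\|\zeta_0\|^2+C'\|e\|\|Z\|.$$
Young's inequality finishes the proof. ∎

**Proof of Corollary 3.1:** Take $V=V_q$, $W=\alpha_q(\|x\|)$, $Q=S_r=0$ and $c=1$. Then (5) follows from $\sigma_q\le2\gamma$, and (6) is trivial. The ratio $\gamma/\underline\alpha_\varpi$ is bounded on bounded subsets of $(0,\infty)$, and $\dot U\le\gamma(\|\varpi\|)+W/2$. This gives (7), so Theorem 3.1 proves the first claim.

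Assume (17). For $t\in[t_k,t_{k+1})$, put $\delta=t-t_k$ and $s=\|\varpi_{[t_k,t]}\|$. We claim that $2\delta\gamma(s)\le\underline\alpha_\varpi(s)$. For $s\le1$, this follows from $\delta\le T_{-1}$. For $s>1$, (9) gives $2\delta\gamma(s)\le\delta J_k(t)\le B\le\underline\alpha_\varpi(1)$, which proves the claim.

Integrating the inequality for $\dot U$ in (16) now gives
$$2\delta\gamma(s)\le\max_{[t_k,t]}U\le\delta\alpha_\varpi(s)+\frac12\int_{t_k}^tW\,d\tau.$$
Consequently,
$$\int_{t_k}^t\sigma_q(\|\varpi\|)\,d\tau\le\delta\big(2\gamma(s)-\alpha_\varpi(s)\big)\le\frac12\int_{t_k}^tW\,d\tau.$$
Thus $V_q(x(t))\le V_q(x(t_k))$, and continuity extends this to $t=t_{k+1}$. Stability follows, and convergence has already been shown. ∎

**Proof of Theorem 3.2:** Let $a=\max_{\mathcal X}V+3$ and $K=\Omega(\mathcal X,a)$. Let the integer $r\ge1$ bound $\|v\|$ on $K$, and take $L$ in (7) for $K\times v(K)$. Use (15) with $\mu=1/(2c\rho(r))$, so that $\mu|S_r|\le\frac12$ on $\mathcal R(\mathcal X,r)$.

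As long as $V$ has stayed below $a$, the solution lies in $K$. After the decision at $s_j$, we have $U\le\varepsilon_j$. Applying (14) on each grid interval gives
$$\int_{t_0}^t\sigma\,d\tau\le TLe^{LT}\Big(\sum_j\varepsilon_j+L\int_{t_0}^t(W+Q)\,d\tau\Big).$$
Choose $T^*$ so that $C_\mu T^*Le^{LT^*}\sum_j\varepsilon_j\le1$ and $C_\mu T^*L^2e^{LT^*}\le\mu/4$. For $T\le T^*$, integration of (15) yields
$$V(\xi(t))+\frac\mu4\int_{t_0}^t(W+Q)\,d\tau\le V(\xi(t_0))+2\le a-1.$$
Hence $V$ never reaches $a$, the solution remains in $K$, and $W+Q$ is integrable. Barbalat's lemma gives $W+Q\to0$. ∎

## References

[1] L. Zhu and Z. Chen, "A sampling control framework and applications to robust and adaptive control," arXiv:2204.13855, 2022. Journal version: *IEEE Trans. Autom. Control*, vol. 68, pp. 7209–7223, 2023. Statements are cited from the arXiv version.

[2] D. Nešić, A. R. Teel, and D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

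[3] A. J. Vallarella and H. Haimovich, "On the stability of nonlinear sampled-data systems and their continuous-time limits," arXiv:2202.10549, 2022.

[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] T. Liu and Z.-P. Jiang, "Event-based control of nonlinear systems with partial state and output feedback," *Automatica*, vol. 53, 2015.

[6] M. Abdelrahim, R. Postoyan, J. Daafouz, and D. Nešić, "Stabilization of nonlinear systems using event-triggered output feedback controllers," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[7] L. Zhu, Z. Chen, D. J. Hill, and S. Du, "Event-triggered controllers based on the supremum norm of sampling-induced error," *Automatica*, 2021; arXiv:1806.05464.

[8] L. Xing, C. Wen, Z. Liu, H. Su, and J. Cai, "Event-triggered adaptive control for a class of uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, pp. 2071–2076, 2017.

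[9] "Adaptive event-triggered control for strict-feedback systems with time-varying parameters," arXiv:2312.06178, 2023.

[10] I. Karafyllis and M. Krstić, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design," arXiv:1609.03016, 2016.

[11] J. Huang, W. Wang, C. Wen, and G. Li, "Adaptive event-triggered control of nonlinear systems with controller and parameter estimator triggering," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[12] G. Zuo and L. Zhu, "Adaptive event-triggered control with sampled transmitted output and controller dynamics," arXiv:2407.11397, 2024.

[13] A. Ilchmann and S. Townley, "Adaptive sampling control of high-gain stabilizable systems," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[14] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

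[15] M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*. Springer, 2009.

[16] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, 2009.

[17] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[18] Z. Chen and J. Huang, *Stabilization and Regulation of Nonlinear Systems: A Robust and Adaptive Approach*. Springer, 2015.

[19] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Systems Control Lett.*, vol. 3, 1983.
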